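\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers, compress, sort]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hist}{\mathcal{H}_{k-1}}
\newcommand{\good}{\mathcal{E}_k}
\newcommand{\regret}{{\rm Regret}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of a Worst-Case Regret Bound\\ for Randomized Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized least squares value iteration explores by planning with rewards that have been perturbed by Gaussian noise. The main theorem of Russo (2019) bounds its worst-case expected regret in tabular finite-horizon Markov decision processes by $\tilde O(H^3S^{3/2}\sqrt{AK})$. This paper gives a short, self-contained proof. With the same algorithm and the same tuning, the argument yields the stronger bound $\tilde O(H^{11/4}S^{5/4}\sqrt{AK})$.
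\end{abstract}

\section{Introduction}

A reinforcement learning agent has to try actions whose value it does not yet know. Optimistic algorithms arrange this by inflating their estimates, and their analysis follows a familiar pattern \cite{jaksch2010,azar2017}. The inflated value of the chosen policy is at least the optimal value. It exceeds the true value of that policy by a sum of confidence widths, and those widths shrink as data accumulate.

Randomized least squares value iteration (RLSVI) \cite{osband2016,osband2019} adds mean-zero noise instead, which obstructs this pattern in two places. The sampled value may be pessimistic, and sampled value functions may be far larger than any true one. Russo \cite{russo2019} gave the first worst-case regret bound for RLSVI, building on analyses of linear Thompson sampling \cite{agrawal2013,abeille2017}. His proof shows that optimism has constant probability and then introduces an independent second sample of the noise to reduce regret to two absolute prediction errors. These are controlled through an $L_1$ deviation inequality and a second-moment bound on the sampled value functions. Later work obtains high-probability guarantees, with sharper rates in the tabular case, for modified algorithms. The variants in \cite{zanette2020,agrawal2021} override the estimates where data are scarce, and the one in \cite{xiong2022} clips the values and draws a single Gaussian per episode. We know of no other worst-case analysis of the original algorithm.

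This paper shows that the familiar pattern applies to RLSVI as it stands. Consider the chosen policy in the empirical model, with a constant multiple of the \emph{absolute value} of the noise added to the rewards. The resulting value is optimistic on average (Lemma~\ref{lem:optimism}). Because these rewards are nonnegative, an entrywise upper bound on the empirical transitions is enough to carry that value over to the true model (Lemma~\ref{lem:transfer}). Counting visits finishes the proof. It needs no second sample, no two-sided prediction error and no $L_1$ deviation inequality, and it has three lemmas where the original has ten.

Several ingredients are borrowed. The Cauchy--Schwarz step in Lemma~\ref{lem:optimism} is Russo's, as is the use of Markov's inequality \cite[Lemmas 5 and 6]{russo2019}. Our change is to measure deviations from the optimal value of the \emph{unperturbed} empirical model, rather than from the mean of the sampled value, and this is what removes the second sample. The comparison rests on convexity of the optimal value, as in \cite{abeille2017}. Absolute perturbations and optimism in expectation appear in \cite{kitamura2026}, where a linear bandit algorithm is altered to use them; here the absolute value occurs only in the analysis. Lemma~\ref{lem:transfer} is a version, with a free parameter, of the $(1+1/H)$ recursions used for optimistic algorithms \cite{azar2017,menard2021}.

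\section{Problem formulation}

An agent interacts for $K$ episodes with an unknown Markov decision process (MDP) $M$ that has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. We write $x=(h,s,a)$ for a triple of period, state and action. Each visit to $x$ produces a reward in $[0,1]$ and, if $h<H$, a next state. These are drawn afresh from a distribution that depends only on $x$. The mean reward is $R(x)$ and the next state has law $P_x\in\mathbb{R}^S$, with $P_x=0$ when $h=H$. Operations on vectors are entrywise.

A policy $\pi=(\pi_1,\ldots,\pi_H)$ maps states to actions in each period. Let $d^\pi(x)$ be the probability that it visits $x$, so that its value is $\ip{d^\pi}{R}$. Fix a policy $\pi^*$ that is optimal from every state and period. Denote its value functions by $V_h^*$, with $V^*_{H+1}=0$, and put $v^*=V_1^*(s_1)$. An algorithm that follows $\pi^k$ in episode $k$ incurs
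\[
\regret(M,K,\mathtt{Alg})=\E\sum_{k=1}^K\left(v^*-\ip{d^{\pi^k}}{R}\right).
\]
The triples visited in episode $k$ are $x^k_1,\ldots,x^k_H$. The history before that episode is $\hist$, and $\E_k[\cdot]=\E[\cdot\mid\hist]$.

We will twice unroll a Bellman inequality. For any $g\in\mathbb{R}^{HSA}$ and $U_1,\ldots,U_{H+1}\in\mathbb{R}^S$ with $U_{H+1}=0$,
\begin{equation}\label{eq:unroll}
U_h(s)\le g(x)+\ip{P_x}{U_{h+1}}\ \text{ for all } x=(h,s,\pi_h(s))
\quad\Longrightarrow\quad U_1(s_1)\le\ip{d^\pi}{g}.
\end{equation}
To see this, multiply by $d^\pi(x)$ and sum over $x$. The terms involving $U_2,\ldots,U_H$ cancel.

\paragraph{Notation for empirical estimates.}
Let $n_k(x)$ count the visits to $x$ before episode $k$. Let $\hat R^k(x)$ and $\hat P^k_x$ be the average reward and the empirical next-state distribution over those visits. Both are zero if $n_k(x)=0$, and $\hat P^k_x=0$ if $h=H$. Let $\hat d_k^\pi(x)$ be the probability that $\pi$ visits $x$ under $\hat P^k$, where a trajectory stops after any triple with $\hat P_x^k=0$. The implication \eqref{eq:unroll} also holds with $(\hat P^k,\hat d_k^\pi)$ in place of $(P,d^\pi)$.

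\section{Randomized Least Squares Value Iteration}

We use the definition of $\mathtt{RLSVI}_\beta$ from \cite{russo2019}. Given the history, the algorithm draws independent variables
\[
w^k(x)\sim N\left(0,\frac{\beta_k}{n_k(x)+1}\right)
\]
and follows an optimal policy $\pi^k$ for the model with transitions $\hat P^k$ and rewards $\hat R^k+w^k$. The only property of this policy that we need is
\begin{equation}\label{eq:greedy}
\ip{\hat d_k^{\pi}}{\hat R^k+w^k}\le\ip{\hat d_k^{\pi^k}}{\hat R^k+w^k}\qquad\text{for every }\pi.
\end{equation}

\section{Main result}

Write $L_k=\log(2HSAk)$ and $L=L_K$. The notation $\tilde O$ suppresses powers of $L$.

\begin{thm}\label{thm:main}
Let $\beta_k=\frac12SH^3L_k$. For every $K\geq 1$ and every MDP $M$ with $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$,
\[
\regret(M,K,\mathtt{RLSVI}_\beta)\le 100\,H^{11/4}S^{5/4}\sqrt{AK}\,L^{3/2}.
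\]
In particular, the worst-case regret is $\tilde O(H^3S^{3/2}\sqrt{AK})$.
\end{thm}

The last sentence is Theorem 1 of \cite{russo2019}.\footnote{Lemma numbers refer to the arXiv version of \cite{russo2019}. Substituting its Lemmas 8 and 9 into its Lemma 7 gives $\tilde O(H^{7/2}S^{3/2}\sqrt{AK})$, which exceeds the stated bound by $\sqrt H$. The proof below does not rely on any lemma of that paper.} The exponents improve because the size of the noise, about $\sqrt{SH^3}$, multiplies only a transition error of order $1/n_k$. In the original analysis it multiplies an error of order $1/\sqrt{n_k}$. Like the original, our bound concerns expected regret, and it remains above the minimax rate attained by the modified algorithm of \cite{xiong2022}. The next two remarks are not needed for the theorem and are verified in the appendix.

\begin{remark}\label{rem:sharper}
The same lemmas give the bound $\tilde O(H^{5/2}S\sqrt{AK}+H^{9/2}S^{5/2}A)$. Its first term is the rate given in \cite{agrawal2021} for clipped RLSVI. That term dominates once $K\ge H^4S^3A$, which is exactly the range in which $H^3S^{3/2}\sqrt{AK}$ is at most the trivial bound $HK$.
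\end{remark}

\begin{remark}\label{rem:regression}
When RLSVI is implemented by regularized regression, the empirical averages have denominator $n_k(x)+1$ in place of $n_k(x)$. Theorem~\ref{thm:main} then holds with a larger absolute constant.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}

All errors are measured in units of
\[
\epsilon_k(x)=\sqrt{\frac{2L_k}{n_k(x)+1}}.
\]
With the tuning in the theorem, $w^k(x)/\epsilon_k(x)\sim N(0,SH^3/4)$ given the history. Inside the proofs of the lemmas we drop the index $k$ from $\hat R$, $\hat P$, $\hat d$, $w$ and $\epsilon$.

\paragraph{One-sided concentration.}
The first lemma is a routine union bound, proved in the appendix. It says that the empirical model does not greatly undervalue a Bellman update of $V^*$, and does not greatly overstate any reward or transition probability.

\begin{lemma}\label{lem:concentration}
Let $\good$ be the event, determined by $\hist$, that for all $x=(h,s,a)$ and all $s'$,
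\begin{align}
R(x)+\ip{P_x}{V^*_{h+1}}&\le \hat R^k(x)+\ip{\hat P^k_x}{V^*_{h+1}}+H\epsilon_k(x),\label{eq:cV}\\
\hat R^k(x)&\le R(x)+\epsilon_k(x),\label{eq:cR}\\
\sqrt{\hat P^k_x(s')}&\le\sqrt{P_x(s')}+\epsilon_k(x).\label{eq:cP}
\end{align}
Then $\Prob(\good^c)\le 1/(Hk)$.
\end{lemma}

\paragraph{Optimism on average.}
Suppose that every policy looks much worse than $v^*$ in the empirical model. The noise closes this gap with constant probability, and whenever it does, the chosen policy must have collected at least that much noise. The noise along the chosen policy can therefore play the part of an exploration bonus.

\begin{lemma}\label{lem:optimism}
On $\good$, we have $v^*\le\E_k\ip{\hat d_k^{\pi^k}}{\hat R^k+45|w^k|}$.
\end{lemma}

\begin{proof}
Fix a history in $\good$. Put $m=\max_\pi\ip{\hat d^\pi}{\hat R}$ and $Y=\ip{\hat d^{\pi^k}}{|w|}\ge0$. By \eqref{eq:greedy}, every policy $\pi$ satisfies
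\begin{equation}\label{eq:chain}
\ip{\hat d^\pi}{\hat R+w}\ \le\ \ip{\hat d^{\pi^k}}{\hat R}+Y\ \le\ m+Y.
\end{equation}
Take expectations in the first inequality at a fixed policy attaining $m$. Since $w$ has mean zero, this gives $m\le\E_k[\ip{\hat d^{\pi^k}}{\hat R}+Y]$. It remains to show that $v^*-m\le44\,\E_kY$.

For $x=(h,s,\pi_h^*(s))$ the left side of \eqref{eq:cV} equals $V_h^*(s)$, so \eqref{eq:unroll} applies in the empirical model. As $\hat d^{\pi^*}$ has at most $HS$ nonzero entries, Cauchy--Schwarz gives
\[
v^*-\ip{\hat d^{\pi^*}}{\hat R}\ \le\ H\ip{\hat d^{\pi^*}}{\epsilon}\ \le\ \Big(SH^3\sum_x\hat d^{\pi^*}(x)^2\epsilon(x)^2\Big)^{1/2}.
\]
The right side is twice the standard deviation of the centered Gaussian $\ip{\hat d^{\pi^*}}{w}$. A Gaussian exceeds its mean by two standard deviations with probability greater than $0.02275>1/44$. When this happens, \eqref{eq:chain} at $\pi=\pi^*$ shows that $Y\ge v^*-m$. Since $Y\geq 0$, Markov's inequality gives $v^*-m\le44\,\E_kY$.
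\end{proof}

\paragraph{From the empirical model to the true one.}
After a slight discount, each empirical transition probability lies below the true one, up to an error of order $\epsilon_k^2$. For nonnegative rewards this comparison passes to values. The statement is deterministic, so the policy and the rewards are allowed to depend on the noise.

\begin{lemma}\label{lem:transfer}
On $\good$, for every policy $\pi$, every nonnegative $f\in\mathbb{R}^{HSA}$ and every $\theta>0$,
\[
(1-\theta)\ip{\hat d_k^\pi}{f}\ \le\ \ip{d^\pi}{f}+\frac{H^2S\|f\|_\infty}{\theta}\ip{d^\pi}{\epsilon_k^2}.
\]
\end{lemma}

\begin{proof}
We may assume $\theta<1$. Put $\eta=\theta/H$. By \eqref{eq:cP} and the AM--GM inequality,
\[
\hat P_x(s')-P_x(s')\le2\epsilon(x)\sqrt{\hat P_x(s')}\le\eta\hat P_x(s')+\epsilon(x)^2/\eta,
\]
so $(1-\eta)\hat P_x(s')\le P_x(s')+\epsilon(x)^2/\eta$. Define discounted empirical values by $U_{H+1}=0$ and $U_h(s)=f(x)+(1-\eta)\ip{\hat P_x}{U_{h+1}}$, where $x=(h,s,\pi_h(s))$. They lie in $[0,H\|f\|_\infty]$, and hence
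\[
U_h(s)\le f(x)+HS\|f\|_\infty\,\epsilon(x)^2/\eta+\ip{P_x}{U_{h+1}}.
\]
By \eqref{eq:unroll}, $U_1(s_1)$ is at most the right side of the claim. By its definition, $U_1(s_1)\ge(1-\eta)^H\ip{\hat d^\pi}{f}\ge(1-\theta)\ip{\hat d^\pi}{f}$.
\end{proof}

\paragraph{Summing over episodes.}
Put $f_k=\hat R^k+45|w^k|$ and $b_k=1+45\|w^k/\epsilon_k\|_\infty$. Since $\sqrt{2L}\ge\max\{1,\|\epsilon_k\|_\infty\}$, we have $\|f_k\|_\infty\le b_k\sqrt{2L}$. On $\good$, \eqref{eq:cR} also gives $f_k\le R+b_k\epsilon_k$. For $\theta\in(0,1)$, Lemmas~\ref{lem:optimism} and~\ref{lem:transfer} therefore show that on $\good$,
\[
v^*-\theta H\ \le\ (1-\theta)v^*\ \le\ \E_k\left[\ip{d^{\pi^k}}{R}+b_k\ip{d^{\pi^k}}{g_k}\right],
\qquad\text{where}\quad g_k=\epsilon_k+\frac{\sqrt{2L}\,H^2S}{\theta}\,\epsilon_k^2.
\]
The same inequalities hold trivially for $\theta\ge1$. Off $\good$, the regret of the episode is at most $H$, which contributes at most $1/k$ in expectation by Lemma~\ref{lem:concentration}. Given $\hist$ and $w^k$, the mean of $\sum_hg_k(x_h^k)$ is $\ip{d^{\pi^k}}{g_k}$. Using $\sum_{k\le K}1/k\le2L$, we obtain for every $\theta>0$
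\begin{equation}\label{eq:sum}
\regret(M,K,\mathtt{RLSVI}_\beta)\le2L+\theta HK+\E\Big[\Big(\max_{k\le K}b_k\Big)\sum_{k,h}g_k(x_h^k)\Big].
\end{equation}

Two standard estimates finish the proof. First, at the $j$th visit to $x$ we have $\epsilon_k(x)^2\le2L/j$. Summing over visits and then applying Cauchy--Schwarz shows that on every sample path,
\begin{equation}\label{eq:count}
\sum_{k,h}\epsilon_k(x_h^k)^2\le4HSAL^2,\qquad\sum_{k,h}\epsilon_k(x_h^k)\le2HL\sqrt{SAK}.
\end{equation}
Second, any $J$ variables $Z_1,\ldots,Z_J$ with law $N(0,\sigma^2)$ satisfy $\E\max_i|Z_i|\le\sigma\sqrt{2\log(2J)}$ \cite[Section 2.5]{boucheron2013}. With $J=HSAK$ and $\sigma^2=SH^3/4$, this gives
\begin{equation}\label{eq:max}
\E\max_{k\le K}b_k\le1+\tfrac{45}{2}\sqrt{2SH^3L}\le34\sqrt{SH^3L}.
\end{equation}
Substituting \eqref{eq:count} and \eqref{eq:max} into \eqref{eq:sum},
\[
\regret(M,K,\mathtt{RLSVI}_\beta)\le2L+68\,H^{5/2}S\sqrt{AK}\,L^{3/2}+\theta HK+\frac{196\,H^{9/2}S^{5/2}AL^3}{\theta}.
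\]
Choose $\theta=14\,H^{7/4}S^{5/4}L^{3/2}\sqrt{A/K}$. The four terms are then at most $3$, $68$, $14$ and $14$ times $H^{11/4}S^{5/4}\sqrt{AK}\,L^{3/2}$, which proves Theorem~\ref{thm:main}. \qed

\begin{thebibliography}{99}

\bibitem{abeille2017}
M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. \emph{Electronic Journal of Statistics}, 11(2), 2017.

\bibitem{agrawal2021}
P.~Agrawal, J.~Chen, and N.~Jiang. Improved worst-case regret bounds for randomized least-squares value iteration. In \emph{AAAI}, 2021. arXiv:2010.12163.

\bibitem{agrawal2013}
S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. In \emph{ICML}, 2013.

\bibitem{azar2017}
M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017. arXiv:1703.05449.

\bibitem{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

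\bibitem{jaksch2010}
T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem{kitamura2026}
T.~Kitamura, S.~Liu, and C.~Szepesv\'ari. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.

\bibitem{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{menard2021}
P.~M\'enard, O.~D. Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent, and M.~Valko. Fast active learning for pure exploration in reinforcement learning. In \emph{ICML}, 2021. arXiv:2007.13442.

\bibitem{okamoto1959}
M.~Okamoto. Some inequalities relating to the partial sum of binomial probabilities. \emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

\bibitem{osband2019}
I.~Osband, B.~Van~Roy, D.~Russo, and Z.~Wen. Deep exploration via randomized value functions. \emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1703.07608.

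\bibitem{osband2016}
I.~Osband, B.~Van~Roy, and Z.~Wen. Generalization and exploration via randomized value functions. In \emph{ICML}, 2016.

\bibitem{russo2019}
D.~Russo. Worst-case regret bounds for exploration via randomized value functions. In \emph{NeurIPS}, 2019. arXiv:1906.02870.

\bibitem{xiong2022}
Z.~Xiong, R.~Shen, Q.~Cui, M.~Fazel, and S.~S. Du. Near-optimal randomized exploration for tabular Markov decision processes. In \emph{NeurIPS}, 2022. arXiv:2102.09703.

\bibitem{zanette2020}
A.~Zanette, D.~Brandfonbrener, E.~Brunskill, M.~Pirotta, and A.~Lazaric. Frequentist regret bounds for randomized least-squares value iteration. In \emph{AISTATS}, 2020. arXiv:1911.00567.

\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:concentration}}

Let $\hat\mu$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$. For $t>0$, each of the events
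\[
\hat\mu<\mu-t,\qquad\hat\mu>\mu+t,\qquad\sqrt{\hat\mu}>\sqrt\mu+t
\]
has probability at most $e^{-2nt^2}$. For the first two this is Hoeffding's inequality. The third bound goes back to Okamoto \cite{okamoto1959}. It follows by setting $u=2nt^2$ in Bernstein's inequality $\Prob(\hat\mu>\mu+\sqrt{2\mu u/n}+u/(3n))\le e^{-u}$ \cite[Theorem 2.10]{boucheron2013}.

For each $x$, draw an i.i.d.\ sequence of outcomes $(r,y)$, consisting of a reward and a next state, and reveal one outcome per visit \cite[Section 4.6]{lattimore2020}. Fix $x$ and $1\le n<k$, and take $t=\sqrt{2L_k/(n+1)}$, so that $e^{-2nt^2}\le e^{-2L_k}$. Apply the three bounds, in order, to the first $n$ values of
\[
(r+V^*_{h+1}(y))/H,\qquad r,\qquad\mathbf 1\{y=s'\}\ \text{ for each }s',
\]
where terms involving $y$ are zero if $h=H$. Outside these $S+2$ exceptional events, \eqref{eq:cV}--\eqref{eq:cP} hold at $x$ whenever $n_k(x)=n$. They hold automatically when $n_k(x)=0$, since the estimates then vanish and $\epsilon_k(x)\ge1$. A union bound over $x$ and $n$ gives
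\[
\Prob(\good^c)\le\frac{HSAk\,(S+2)}{(2HSAk)^2}\le\frac1{Hk}.
\]
This proves the lemma. \qed

\subsection{Proofs of Remarks \ref{rem:sharper} and \ref{rem:regression}}

For Remark~\ref{rem:sharper}, apply Lemma~\ref{lem:transfer} to the two parts of $f_k$ separately, using the parameter $\theta$ for $\hat R^k$ and $1/2$ for $45|w^k|$. On $\good$ this gives
\begin{align*}
\ip{\hat d_k^{\pi^k}}{\hat R^k}&\le\theta H+\ip{d^{\pi^k}}{R+\epsilon_k+H^2S\epsilon_k^2/\theta},\\
\ip{\hat d_k^{\pi^k}}{45|w^k|}&\le2b_k\ip{d^{\pi^k}}{\epsilon_k+2\sqrt{2L}\,H^2S\epsilon_k^2}.
\end{align*}
Insert these into Lemma~\ref{lem:optimism} and sum as in \eqref{eq:sum}--\eqref{eq:max}. The regret is
\[
\tilde O\left(\theta HK+H^3S^2A/\theta+H^{5/2}S\sqrt{AK}+H^{9/2}S^{5/2}A\right),
\]
and $\theta=HS\sqrt{A/K}$ makes each of the first two terms equal to $H^2S\sqrt{AK}$.

For Remark~\ref{rem:regression}, multiplying $\hat R^k(x)$ and $\hat P^k_x$ by $n_k(x)/(n_k(x)+1)$ preserves \eqref{eq:cR} and \eqref{eq:cP}. It preserves \eqref{eq:unroll} too, with the missing mass read as a probability of stopping. The right side of \eqref{eq:cV} decreases by at most $H/(n_k(x)+1)\le H\epsilon_k(x)$, so that inequality holds with $2H\epsilon_k(x)$ in place of $H\epsilon_k(x)$. The proof of Lemma~\ref{lem:optimism} then uses four standard deviations in place of two, which replaces $45$ by a larger absolute constant. The remaining steps are unchanged apart from constants. \qed

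\end{document}
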